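# Sharp Sensitivity Thresholds for Fitted Distributional Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional off-policy evaluation (OPE) estimates the return distribution of one policy from data gathered by another. For a model with entropy exponent $\alpha$, fitted distributional evaluation (FDE) is known to attain the regression rate $N^{-1/(2+\alpha)}$ in energy distances whose scale sensitivity $c$ exceeds $1/2$. We ask whether this threshold belongs to the proof, the algorithm or the problem. With an explicit $\kappa\in(0,1)$ determined by the coverage constant and the discount, the threshold is $\kappa/2$ for FDE and $\kappa/(2+\alpha)$ for the best estimator. Thus coverage can change the exponent of the rate, and no choice of Bregman divergence makes FDE optimal below its threshold. Both thresholds disappear when rewards contain noise that charges no hyperplane, however singular that noise is. This follows from a new anti-concentration theorem: discounted sums of such noise have full Frostman exponent, for every discount and in every dimension.

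## 1 Introduction

Distributional reinforcement learning studies the whole law of the discounted return [1, 2]. Its guarantees depend on how the distance between laws is measured. The Bellman operator shrinks future returns by a factor $\gamma$, which reduces a $c$-sensitive metric by $\gamma^c$. The Wasserstein metric has $c=1$, and the Cramér metric has $c=1/2$. The Kolmogorov metric, which controls tail probabilities, has $c=0$.

In this paper we study distributional OPE with general function approximation. Wu, Uehara and Sun [14] obtained Wasserstein guarantees for a likelihood method. Hong, Wang, Qi and Wong [7] introduced FDE, which allows any functional Bregman divergence. Their analysis rests on a contraction factor $\gamma^{c-1/(2q)}$ for the $L^{2q}$ average of a metric over states [7, Theorem 2.3]. For the mean-square error this requires $c>1/2$. Less sensitive metrics can be handled by raising $q$, but the exponent of the resulting rate is then divided by $q$. Their results do not say whether this loss is necessary. Related work treats contraction under maximum mean discrepancies [3], and Kolmogorov bounds for tabular problems with bounded reward densities [16].

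We make three contributions. (1) *Minimax Rates for General Metrics:* We determine the minimax risk, up to logarithms, for translation-invariant integral probability metrics and arbitrary bounded additive reward noise. One estimator attains it in all these metrics. See Section 3.1; (2) *The Exact Rate of FDE:* We find the worst-case rate of Energy FDE, without data splitting, and show that changing the Bregman divergence cannot improve it. See Section 3.2; (3) *Contraction from Reward Noise:* We show that noise charging no hyperplane restores the regression rate in the Kolmogorov, convex-set and energy metrics. This condition on the noise is also necessary. See Section 3.3.

## 2 Fitted distributional evaluation under discounted coverage

Write $z=(s,a)\in\mathcal Z$ for a state-action pair, and fix a target policy $\pi$ and $\gamma\in(0,1)$. Rewards lie in $\mathbb R^d$ and have the form
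$$R=\bar R+\xi,\qquad |\bar R|\le 1 .$$
The pair $(\bar R,S')$ has an arbitrary conditional law given $z$. The noise $\xi$ is drawn independently at each step from a law $\mu$ on the unit ball. The case $\mu=\delta_0$ is a general Markov decision process (MDP) with bounded rewards. Let $\nu_k$ be the law of $\sum_{t<k}\gamma^t\xi_t$, for $0\le k\le\infty$.

A transition may end the episode, so the state-action kernel $P$ under $\pi$ is substochastic. Let $\mathcal P$ be the set of laws on the closed ball $K$ of radius $2/(1-\gamma)$, and put $D=\lceil 4/(1-\gamma)\rceil$. The target $\Upsilon_\pi\in\mathcal P^{\mathcal Z}$ is the fixed point of the distributional Bellman operator $\mathcal T$.

### 2.1 Algorithm and assumptions

We observe $N$ independent transitions $(z_i,r_i,s_i')$ with $z_i\sim\rho$. The backup $\Psi_i(\Upsilon)$ is the law of $r_i+\gamma Y$, where $Y\sim\Upsilon(s_i',A')$ and $A'\sim\pi(\cdot|s_i')$. It equals $\delta_{r_i}$ if the episode ends. Its conditional mean given $z_i$ is $\mathcal T\Upsilon(z_i)$.

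Given a model $\mathcal M\subseteq\mathcal P^{\mathcal Z}$ and a functional Bregman divergence $\mathfrak d$, FDE iterates
$$\Upsilon_t\in\arg\min_{\Upsilon\in\mathcal M}\sum_{i=1}^N\mathfrak d\big(\Upsilon(z_i),\Psi_i(\Upsilon_{t-1})\big).\tag{1}$$
Throughout, $\Upsilon_0\in\mathcal M$ is arbitrary and the number of iterations is $T\ge\log^2N$.

**Assumption 2.1 (Model).** We have $\mathcal T\mathcal M\subseteq\mathcal M$. For fixed $\alpha>0$ and $L\ge1$, and every $\epsilon\in(0,1]$, the model contains an $\epsilon$-net of size at most $\exp(L\epsilon^{-\alpha})$ in the metric $\sup_z\mathrm{TV}(\Upsilon(z),\Upsilon'(z))$.

**Assumption 2.2 (Coverage).** For a fixed $C>1$, the measure $d_\pi=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\rho P^h$ satisfies $d_\pi\le C\rho$.

Assumption 2.2 implies the coverage condition of [7], so our lower bounds also hold under that condition.

### 2.2 Admissible metrics

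For a compactly supported signed measure $\sigma$ of total mass zero, let $\|\sigma\|=\sup_{f\in\mathcal F}|\int f\,d\sigma|$, where $\mathcal F$ is a translation-invariant class of Borel functions. Define
$$\omega_k=\sup_{|x|\le\gamma^k}\|\delta_x*\nu_k-\nu_k\| .$$
We call $\eta(P_1,P_2)=\|P_1-P_2\|$ *admissible* if $\|\cdot\|$ is a norm and $\omega_0<\infty$. Appendix A lists examples. The sequence $\omega_k$ is then positive and nonincreasing. It measures how much a change in reward $k$ steps ahead can move the return law.

As in [7] with $q=1$, the loss is
$$\bar\eta(\Upsilon,\Upsilon')=\Big\{\int\eta^2(\Upsilon(z),\Upsilon'(z))\,d_\pi(dz)\Big\}^{1/2}.$$
Our question is the following.

> *How much sensitivity does $\eta$ need for the regression rate $N^{-1/(2+\alpha)}$ to survive the Bellman recursion?*

### 2.3 An error-propagation analysis

Define $\lambda\in(1,1/\gamma)$ and $\kappa\in(0,1)$ by
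$$\frac1\lambda=\gamma+\frac{1-\gamma}{C},\qquad \lambda=\gamma^{-\kappa}.$$
Note that $\kappa\to1$ as $C\to\infty$, and $\kappa\to1-1/C$ as $\gamma\to1$.

**Lemma 2.3.** *Assumption 2.2 implies $d_\pi P\le\lambda d_\pi$. Conversely, $\rho P\le\lambda\rho$ implies Assumption 2.2.*

The analyses in [7, 14] use $d_\pi P\le\gamma^{-1}d_\pi$. The improvement is of the kind found by Hallak et al. [5] for emphatic temporal differences.

Write $\gamma^k_\#$ for push-forward under $x\mapsto\gamma^kx$.

**Lemma 2.4.** *For admissible $\eta$, any $\Upsilon,\Upsilon'\in\mathcal P^{\mathcal Z}$ and any $P_1,P_2\in\mathcal P$,*
$$\bar\eta^2(\mathcal T^k\Upsilon,\mathcal T^k\Upsilon')\le\int\big\|\nu_k*\gamma^k_\#(\Upsilon(z)-\Upsilon'(z))\big\|^2\,(d_\pi P^k)(dz),\tag{2}$$
$$\|\nu_k*\gamma^k_\#(P_1-P_2)\|\le D\,\omega_k\,\mathrm{TV}(P_1,P_2).\tag{3}$$

Both lemmas are proved in Appendix B.1. By the triangle inequality, any sequence of iterates satisfies, for $j\le T$,
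$$\bar\eta(\Upsilon_T,\Upsilon_\pi)\le\sum_{k<j}\bar\eta\big(\mathcal T^k\Upsilon_{T-k},\mathcal T^k(\mathcal T\Upsilon_{T-k-1})\big)+D\omega_j.\tag{4}$$
An error made $k$ steps ahead is damped by $\omega_k$. However, it may occur at states where only about $N\lambda^{-k}$ observations are available.

## 3 Theoretical results

Constants hidden by $\lesssim$ may depend on $\gamma,C,\alpha,L,d,\mu,\eta$ and $\mathfrak d$, and $N$ is large in terms of these. We write $\doteq$ for equality up to such constants and powers of $\log N$. Suprema and selections are assumed measurable, as is customary.

### 3.1 Minimax rates under general metrics

Define
$$\mathfrak R_N=\sup_{\mathcal Z,\pi,\mathcal M}\ \inf_{\hat\Upsilon}\ \sup\ \mathbb E\,\bar\eta(\hat\Upsilon,\Upsilon_\pi),$$
where the inner supremum is over MDPs with noise law $\mu$, and data laws $\rho$, that satisfy Assumptions 2.1 and 2.2. Put
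$$s_k=\min\{1,(\lambda^k/N)^{1/(2+\alpha)}\}.$$

**Theorem 3.1.** *For every admissible $\eta$, every $\mu$ and every $\alpha>0$,*
$$\mathfrak R_N\doteq\max_{k\ge0}\ \omega_k s_k .$$
*The upper bound is attained by Algorithm 1 of Appendix A, which does not use $\eta$, $\mu$, $\rho$ or $C$.*

See Appendix B.2 for the proof. Algorithm 1 keeps the backups of FDE, but replaces minimization by tests at many scales.

**Corollary 3.2.** *If $\mu=\delta_0$ and $\eta(\delta_0,\delta_x)\asymp|x|^c$ for $0<|x|\le1$, then*
$$\mathfrak R_N\doteq N^{-\min\{1/(2+\alpha),\ c/\kappa\}} .$$

Indeed $\omega_k\asymp\lambda^{-ck/\kappa}$, so the maximum occurs at $k=0$ or at $\lambda^k\asymp N$. The regression rate is therefore attainable, up to logarithms, exactly when $c\ge\kappa/(2+\alpha)$. Below this threshold the coverage constant enters the exponent. At $c=0$ no polynomial rate is possible for any $C>1$.

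### 3.2 Bregman divergences under nonparametric models

For a unit vector $e_1$, let $\mathsf B_p=(1-p)\delta_0+p\delta_{e_1}$. We say that a Bregman divergence *accepts atoms* if it is defined on finitely supported laws and $\mathfrak d(\mathsf B_p,\mathsf B_{p'})<\infty$ for $p\in(0,1)$ and $p'\in[0,1]$. The Cramér, Energy, Matérn, RBF and discrete Kullback–Leibler divergences all qualify.

**Theorem 3.3.** *Let $\eta=\mathrm{MMD}_\beta$ with $0<\beta<2$, so that $c=\beta/2$. Let $0<\alpha<2$, and put*
$$a_N=N^{-\min\{1,\ 2c/\kappa\}/(2+\alpha)} .$$

1. *Under Assumptions 2.1 and 2.2, FDE with $\mathfrak d=\eta^2$ satisfies $\mathbb E\,\bar\eta(\Upsilon_T,\Upsilon_\pi)\lesssim a_N$, with an extra factor $\log N$ when $2c=\kappa$.*
2. *Let $\mu=\delta_0$. For every functional Bregman divergence that accepts atoms, the worst-case risk of FDE under these assumptions is at least $a_N$, up to a power of $\log N$.*

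See Appendix B.3 for the proof. For $c<\kappa/2$, every such FDE is polynomially slower than the minimax rate. Letting $C\to\infty$ shows that the constant $1/2$ in [7] cannot be lowered for FDE uniformly in the coverage. Ma, Pathak and Wainwright [9] found a related failure of least squares in regression under covariate shift.

For example, take $\alpha=1$, $\beta=1/2$, $C=3$ and $\gamma\to1$. Theorem 3.4 of [7] gives exponents approaching $1/6$. The exact exponent of Energy FDE is $1/4$, and the minimax exponent is $1/3$.

### 3.3 Contraction under diffuse reward noise

Call $\mu$ *diffuse* if it gives zero mass to every affine hyperplane. For scalar rewards this means that $\mu$ has no atoms. A diffuse law may be supported on a set of dimension zero.

**Theorem 3.4.** *If $\mu$ is diffuse, then for every $\gamma\in(0,1)$,*
$$Q_k:=\sup_{x\in\mathbb R^d}\nu_k\big(\bar B(x,\gamma^k)\big)=\gamma^{dk+o(k)} .$$
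*Consequently, $\nu_\infty(\bar B(x,r))\lesssim_\epsilon r^{d-\epsilon}$ for all $x$, all $r\le1$ and all $\epsilon>0$.*

The proof is in Appendix B.4. On the line, Hochman [6] proved full dimension for attractors and stationary measures when the generating family has positive dimension. The recent formula [10] gives the Hausdorff dimension for finite families on the line. Theorem 3.4 assumes no dimension of $\mu$, holds in $\mathbb R^d$, and bounds the mass of every ball. This uniformity is what controls $\omega_k$.

**Corollary 3.5.** *Let $\mu$ be diffuse. Set $c_*=1$ for the Kolmogorov, discrepancy and convex-set metrics, and $c_*=(1+\beta)/2$ for $\mathrm{MMD}_\beta$ with $\beta<1$. For every $c'<c_*$, all $k$ and all $P_1,P_2\in\mathcal P$,*
$$\|\nu_k*\gamma^k_\#(P_1-P_2)\|\lesssim_{c'}\gamma^{c'k}\|P_1-P_2\|.\tag{5}$$
*Hence $\mathfrak R_N\doteq N^{-1/(2+\alpha)}$ in these metrics, for every $\gamma$ and $C$. If $\alpha<2$, Energy FDE attains this rate in $\mathrm{MMD}_\beta$ for every $\beta\in(0,2)$.*

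*Conversely, if $\mu$ is not diffuse, the minimax rate in the convex-set metric is polynomially slower for some $\gamma$ and $C$. When $d=1$, the same holds for the Kolmogorov metric.*

See Appendix B.5 for the proof. Zhang et al. [16] showed that Bellman iterates converge in the Kolmogorov metric at rate $\gamma^{k/2}$ when rewards have bounded densities, which may depend on the state. For a common additive noise, (5) gives $\gamma^{(1-o(1))k}$ with no density.

**Table 1.** Minimax exponents under Assumptions 2.1 and 2.2.

| Metric | $c$ | $\mu=\delta_0$ | diffuse $\mu$ |
|---|---|---|---|
| Wasserstein-1 | $1$ | $\frac1{2+\alpha}$ | $\frac1{2+\alpha}$ |
| $\mathrm{MMD}_\beta$ | $\beta/2$ | $\min\{\frac1{2+\alpha},\frac\beta{2\kappa}\}$ | $\frac1{2+\alpha}$ |
| Kolmogorov, discrepancy, convex-set | $0$ | $0$ | $\frac1{2+\alpha}$ |
| Total variation | $0$ | $0$ | $0$ for some $\mu$ |

## 4 Discussion

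The threshold in [7] reflects two separate obstacles. Every estimator faces a shortage of data at distant states. FDE also sums its loss over states, so it can accept a large error at a rare state in exchange for overfitting many common ones. Diffuse noise damps distant errors enough to remove both obstacles.

Several limitations remain. First, we treat only $q=1$, and the bounds match only up to logarithms. Second, the upper bounds use a bounded density ratio, which is stronger than the coverage condition of [7]. Third, Algorithm 1 is not computationally efficient. Finally, Theorem 3.4 concerns identically distributed noise and gives no explicit bound on its $o(k)$ term.

## A Definitions of metrics and algorithm

The Kolmogorov, discrepancy, convex-set and total variation metrics have $\|\sigma\|=\sup_A|\sigma(A)|$. Here $A$ ranges over lower orthants, closed balls, convex Borel sets and all Borel sets, respectively. The Wasserstein-1 metric uses 1-Lipschitz test functions. The energy metric $\mathrm{MMD}_\beta$ is given by the Hilbert norm
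$$\|\sigma\|^2=-\iint|y-y'|^\beta\,\sigma(dy)\,\sigma(dy').$$
All of these are admissible.

The algorithm uses tests in the manner of Yatracos [15], restricted to states where two candidates are far apart. Put $L_N=L+\log N$. For each dyadic $\epsilon\in[1/N,1]$, fix a net $\mathcal M_\epsilon$ as in Assumption 2.1, and put $n_\epsilon=3L_N\epsilon^{-2-\alpha}$.

For $f,g\in\mathcal M_\epsilon$, choose sets $A_{f,g}(z)$ with $(f(z)-g(z))(A_{f,g}(z))=\mathrm{TV}(f(z),g(z))$. Suppressing $\epsilon$, define
$$S_{f,g}=\{z:\mathrm{TV}(f(z),g(z))>8\epsilon\},\qquad n_{f,g}=\#\{i:z_i\in S_{f,g}\},$$
$$U_{f,g}(\Upsilon,\Upsilon')=\sum_{i:\,z_i\in S_{f,g}}\big(\Upsilon(z_i)-\Psi_i(\Upsilon')\big)\big(A_{f,g}(z_i)\big).$$
Call $\Upsilon$ *compatible* with $\Upsilon'$ if $|U_{f,g}(\Upsilon,\Upsilon')|\le3\epsilon n_{f,g}$ for all $\epsilon,f,g$ with $n_{f,g}\ge n_\epsilon$.

**Algorithm 1.** For $t=1,\dots,T$, choose any $\Upsilon_t\in\mathcal M$ compatible with $\Upsilon_{t-1}$. If there is none, keep $\Upsilon_{t-1}$. Output $\Upsilon_T$.

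## B Technical proofs

### B.1 Proofs of Lemmas 2.3 and 2.4

Let $\bar\rho=(1-\gamma)\rho+\gamma d_\pi$, so that $\bar\rho P=d_\pi$. Coverage gives $\bar\rho\ge d_\pi/\lambda$, and hence $d_\pi P\le\lambda d_\pi$. Conversely, $\rho P\le\lambda\rho$ gives $d_\pi\le(1-\gamma)\lambda(1-\gamma\lambda)^{-1}\rho=C\rho$.

Episodes that end within $k$ transitions contribute equally to $\mathcal T^k\Upsilon(z)$ and $\mathcal T^k\Upsilon'(z)$. On the remaining episodes, condition on the states and on the $\bar R_t$. The conditional difference is a translate of $\nu_k*\gamma^k_\#(\Upsilon(Z_k)-\Upsilon'(Z_k))$. Translation invariance and Jensen's inequality give (2).

The measure $P_1-P_2$ is $\mathrm{TV}(P_1,P_2)$ times a mixture of measures $\delta_x-\delta_y$ with $|x-y|\le D$. Splitting each segment $[x,y]$ into $D$ equal pieces gives (3). ∎

### B.2 Proof of Theorem 3.1

Put $j_N=\lceil\log N/\log\lambda\rceil$. Since $s_{j_N}=1$, the maximum of $\omega_ks_k$ is attained at some $k\le j_N$.

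#### B.2.1 Convergence in a single step

Consider the following properties, for all $\epsilon$ and all $f,g,f'\in\mathcal M_\epsilon$:

- (E1) If $n_{f,g}\ge n_\epsilon$, then $|U_{f,g}(\mathcal Tf',f')|\le\epsilon n_{f,g}$.
- (E2) If $N\rho(S_{f,g})\ge16n_\epsilon$, then $n_{f,g}\ge n_\epsilon$.

Given the $z_i$, the summands in (E1) are independent and centered, with ranges of length one. By Hoeffding's inequality, each instance of (E1) fails with probability at most $2\exp(-6L_N\epsilon^{-\alpha})$. By Chernoff's bound, each instance of (E2) fails with probability at most $e^{-2n_\epsilon}$. All instances therefore hold with probability $1-O(N^{-2})$. We work on this event.

Fix any $\Upsilon'\in\mathcal M$ and a net point $f'$ for it. Neither $\mathcal T$ nor $\Psi_i$ expands the supremum of total variation distances. Thus (E1) shows that $\mathcal T\Upsilon'\in\mathcal M$ is compatible with $\Upsilon'$.

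Let $\Upsilon$ also be compatible with $\Upsilon'$, and let $f,g$ be net points for $\Upsilon$ and $\mathcal T\Upsilon'$. If $n_{f,g}\ge n_\epsilon$, then
$$6\epsilon n_{f,g}\ge U_{f,g}(\Upsilon,\Upsilon')-U_{f,g}(\mathcal T\Upsilon',\Upsilon')>(8\epsilon-2\epsilon)n_{f,g},$$
which is impossible. By (E2), $\rho(S_{f,g})<16n_\epsilon/N$.

The residual $e(z)=\mathrm{TV}(\Upsilon(z),\mathcal T\Upsilon'(z))$ satisfies $\{e>10\epsilon\}\subseteq S_{f,g}$. Taking a dyadic $\epsilon\in(u/20,u/10]$ gives
$$\rho(e>u)\lesssim\frac{L_N}{Nu^{2+\alpha}}\qquad(u>0).\tag{6}$$
The cases $u<20/N$ and $u>1$ are trivial. This bound holds for all iterations simultaneously.

#### B.2.2 Convergence through multiple steps

The measure $d_\pi P^k$ has mass at most one and is bounded by $C\lambda^k\rho$. Since $\alpha>0$, (6) gives
$$\int e^2\,d(d_\pi P^k)\lesssim\int_0^\infty u\min\Big\{1,\frac{\lambda^kL_N}{Nu^{2+\alpha}}\Big\}\,du\lesssim\Big(\frac{\lambda^kL_N}N\Big)^{2/(2+\alpha)} .$$
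Apply (2)–(4) with $j=j_N$. The error is $\lesssim j_NL_N^{1/(2+\alpha)}\max_k\omega_ks_k$. On the exceptional event it is at most $D\omega_0$, which contributes only $O(N^{-2})$.

#### B.2.3 Lower bound

Since $\omega_0s_0\lesssim\omega_1s_1$, it suffices to treat each $1\le k\le j_N$. Choose $|x|\le1$ with $\|\delta_{\gamma^kx}*\nu_k-\nu_k\|\ge\omega_k/2$, and put
$$M=\lfloor s_k^{-\alpha}\rfloor,\qquad\Delta=\tfrac14(k+1)^{-1/\alpha}s_k .$$

Take one action and states $(j,h)$, with $1\le j\le M$ and $h\ge0$. State $(j,h)$ moves to $(j,h+1)$ with $\bar R=0$, except when $h=k$. At $(j,k)$ the episode ends, and $\bar R=\gamma x\cdot\mathrm{Ber}(\frac12+\theta_j\Delta)$ for an unknown $\theta\in\{\pm1\}^M$. (When $\mu=\delta_0$, the chain can simply continue instead.) Set
$$\rho(j,h)=(1-\lambda^{-1})\lambda^{-h}/M .$$
Then $\rho P\le\lambda\rho$, so coverage holds.

For $v\in\{\pm1\}^{M\times(k+1)}$, define
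$$\Upsilon_v(j,h)=\nu_{k-h+1}*\mathrm{law}\big(\gamma^{k-h+1}x\cdot\mathrm{Ber}(\tfrac12+v_{j,h}\Delta)\big)\qquad(h\le k),$$
and $\Upsilon_v(j,h)=\nu_\infty$ for $h>k$. The Bellman operator shifts each row of $v$ and inserts $\theta_j$ in position $k$. Hence this model is complete for every $\theta$. Its diameter is at most $2\Delta$, and its log-cardinality is at most $M(k+1)\le(2\Delta)^{-\alpha}$. So Assumption 2.1 holds.

Flipping $\theta_j$ moves $\Upsilon_\pi(j,1)$ by at least $\Delta\omega_k$. The Kullback–Leibler divergence between the two data laws is at most
$$N\rho(j,k)\,\frac{4\Delta^2}{1/4-\Delta^2}\le\frac{22N\lambda^{-k}\Delta^2}{M}\le3 .$$
By the Bretagnolle–Huber inequality [12, Lemma 2.6], the two error probabilities of any test between these laws sum to at least $e^{-3}/2$.

Since $d_\pi(j,1)\gtrsim1/M$, we have $\bar\eta\gtrsim M^{-1}\sum_j\eta(\hat\Upsilon(j,1),\Upsilon_\pi(j,1))$. Averaging over $\theta$, as in Assouad's lemma, gives $\mathfrak R_N\gtrsim\Delta\omega_k\doteq\omega_ks_k$. ∎

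### B.3 Proof of Theorem 3.3

#### B.3.1 Upper bound

For $\Upsilon,\Upsilon'\in\mathcal M$, consider the excess loss of one transition,
$$\ell=\|\Upsilon(z)-\Psi(\Upsilon')\|^2-\|\mathcal T\Upsilon'(z)-\Psi(\Upsilon')\|^2 .$$
Write $\mathbb P$ and $\mathbb P_N$ for the population and sample means. The norm is Hilbertian and bounded on differences of laws in $\mathcal P$. Therefore
$$\mathbb P\ell=\int\eta^2(\Upsilon,\mathcal T\Upsilon')\,d\rho,\qquad|\ell|\lesssim1,\qquad\mathbb P\ell^2\lesssim\mathbb P\ell .$$
The function $\ell$ is uniformly Lipschitz in $(\Upsilon,\Upsilon')$. So the class of all such functions has bracketing entropy $\lesssim\epsilon^{-\alpha}$.

We use [13, Lemma 3.4.2]. For a uniformly bounded class with $\mathbb P\ell^2<u^2$, it states that
$$\sqrt N\,\mathbb E\sup|(\mathbb P_N-\mathbb P)\ell|\lesssim J\Big(1+\frac{J}{u^2\sqrt N}\Big),\qquad J=\int_0^u\sqrt{1+\log\mathcal N_{[\,]}(\epsilon)}\,d\epsilon .$$
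For $s_0\le u\lesssim1$, this gives
$$\mathbb E\sup_{\mathbb P\ell\le u^2}|(\mathbb P_N-\mathbb P)\ell|\lesssim u^{1-\alpha/2}N^{-1/2}.$$

Let $W=\sup\{(\mathbb P\ell)^{1/2}:\mathbb P_N\ell\le0\}$. Markov's inequality on dyadic shells gives $\Pr(W>u)\lesssim(s_0/u)^{1+\alpha/2}$ for $u\ge s_0$. Hence $\mathbb EW\lesssim s_0$. By completeness, every residual of (1) is at most $W$ in $L^2(\rho)$.

Suppose that (5) holds with exponent $c'$. It always holds with $c'=c$, by scaling and convexity. Then (2), (4) and Lemma 2.3 give
$$\mathbb E\,\bar\eta(\Upsilon_T,\Upsilon_\pi)\lesssim s_0\sum_{k<j}\gamma^{(c'-\kappa/2)k}+\gamma^{c'j}.\tag{7}$$
Choose $j$ with $\lambda^{j/2}\asymp1/s_0$. The bound is $O(s_0)$ if $2c'>\kappa$, and $O(s_0\log N)$ if $2c'=\kappa$. If $2c'<\kappa$, it is $O(s_0^{2c'/\kappa})$. This proves part 1.

#### B.3.2 Lower bound

By Theorem 3.1, it suffices to treat $2c<\kappa$. We build a model in which overfitting many common states requires an error at one rare state. Put
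$$\Delta=s_0,\qquad M=\lfloor\Delta^{-\alpha}\rfloor,\qquad k=\Big\lceil\log_\lambda\frac{N\log N}M\Big\rceil,\qquad\Delta'=\tfrac14(k+1)^{-1/\alpha}.$$

On the laws $\mathsf B_p$, the divergence has the form
$$\mathfrak d(\mathsf B_p,\mathsf B_b)=\phi(b)-\phi(p)-\phi'(p)(b-p),$$
where $\phi$ is strictly convex and $\phi'$ is a subgradient. By pigeonhole, some $p\in[1/4,1/2]$ has $g:=\phi'(p+\Delta)-\phi'(p)\gtrsim\Delta$. Convexity gives
$$\mathfrak d(\mathsf B_{p+\Delta},\mathsf B_b)-\mathfrak d(\mathsf B_p,\mathsf B_b)\le-g\,(b-p-\Delta).\tag{8}$$

*The MDP.* Take one chain $h=0,1,\dots$ with zero rewards, except that state $k$ ends the episode with reward law $\mathsf B_{1/2}$. Add isolated states $w_1,\dots,w_M$, each ending the episode with reward law $\mathsf B_p$. Put $\rho(h)=\frac12(1-\lambda^{-1})\lambda^{-h}$ and $\rho(w_j)=1/(2M)$. Again $\rho P\le\lambda\rho$.

*The model.* Its elements are indexed by $v\in\{0,1\}^{k+1}$ and $u\in\{0,1\}^M$, subject to the constraint that $u\ne0$ implies $v_k=1$. They are
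$$\Upsilon(h)=\gamma^{k-h}_\#\mathsf B_{1/2+v_h\Delta'}\ \ (h\le k),\qquad\Upsilon(h)=\delta_0\ \ (h>k),\qquad\Upsilon(w_j)=\mathsf B_{p+u_j\Delta}.$$
The Bellman operator shifts $v$, inserts $v_k=0$ and sets $u=0$. So the model is complete, and the truth is $(v,u)=(0,0)$.

For $\epsilon\ge\Delta'$, one element is an $\epsilon$-net. For $\Delta\le\epsilon<\Delta'$, the $2^{k+1}$ elements with $u=0$ form a net. For $\epsilon<\Delta$, use all elements, of which there are at most $2^{M+k+1}\le e^M$. Thus Assumption 2.1 holds.

*The iterates.* Write the rewards at isolated states as $b_ie_1$. Put
$$Y_j=\sum_{i:\,z_i=w_j}(b_i-p-\Delta),\qquad n=\frac N{2M}\in\big[\tfrac12\Delta^{-2},\Delta^{-2}\big].$$
Each $Y_j$ is a sum of $N$ independent bounded terms, with total mean at least $-\sqrt n$ and total variance at least $3n/16$. By the Berry–Esseen theorem, $\Pr(Y_j\ge\sqrt n)\ge c_0$ for a constant $c_0>0$. So, with probability at least $c_0/2$, at least $c_0M/2$ indices satisfy $Y_j\ge\sqrt n$. By (8), setting $u_j=1$ at those indices lowers the objective by $\gtrsim g\sqrt n\,M\gtrsim M$.

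Setting $v_k=1$ costs $O(1)$ for each observation at state $k$. The expected number of these observations is at most $M/\log N$, so the total cost is $o_P(M)$. Moreover, each state $h\le k$ has expected count $\gtrsim M/\log N$. All of them are therefore observed with probability tending to one.

Consequently, with probability bounded below, every minimizer at every iteration has $v_k=1$. For $h<k$, the minimizer copies the previous $v_{h+1}$ into $v_h$, since only this choice gives zero divergence there. After $k$ iterations we have $v_1=1$, and hence
$$\bar\eta(\Upsilon_T,\Upsilon_\pi)\gtrsim\Delta'\gamma^{ck}\doteq(M/N)^{c/\kappa}\doteq N^{-2c/(\kappa(2+\alpha))}.\qquad∎$$

### B.4 Proof of Theorem 3.4

#### B.4.1 Outline of proof

A covering argument gives $Q_k\gtrsim\gamma^{dk}$. It remains to show that
$$J_*:=\liminf_k\big(-k^{-1}\log Q_k\big)\ge d\log(1/\gamma).$$
We first construct a stationary pair $(X,\xi)$ with mutual information at most $J_*$, following the Donsker–Varadhan upper bound [4]. We then use an entropy identity, of a kind familiar from data-rate theorems [11] and stationary measures [8]. It reduces the claim to finding scales at which the law of $X$ is almost translation invariant. Diffuseness gives such scales for one conditional law, and ergodicity extends them to the whole law.

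Below, $h$ is differential entropy, $I$ is mutual information, and $\|\cdot\|_1$ is the total mass norm.

#### B.4.2 An ergodic stationary pair

Let $\mathfrak S$ be the set of laws $\Pi$ of $(X,\xi)$ on $K\times\bar B(0,1)$ under which $X':=(X-\xi)/\gamma$ has the same law as $X$. This set is convex and weakly compact. The functional
$$\mathcal J(\Pi)=\mathrm{KL}\big(\Pi\,\|\,\mathrm{law}(X)\otimes\mu\big)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi|X)\,\|\,\mu\big)$$
is convex and weakly lower semicontinuous.

Choose $x_k$ with $\nu_k(\bar B(x_k,\gamma^k))\ge Q_k/2$. Put $X_t=\gamma^{-t}(x_k-\sum_{s<t}\gamma^s\xi_s)$, so that $X_t=\xi_t+\gamma X_{t+1}$. Let $\mathbb Q$ be $\mu^{\otimes k}$ conditioned on $|X_k|\le1$. Backward induction gives $|X_t|\le1/(1-\gamma)$ under $\mathbb Q$.

Let $\bar\Pi_k$ be the average over $t<k$ of the $\mathbb Q$-laws of $(X_t,\xi_t)$. Since $X_t$ is a function of $\xi_0,\dots,\xi_{t-1}$, the chain rule and convexity give
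$$\log(2/Q_k)\ge\mathrm{KL}(\mathbb Q\|\mu^{\otimes k})\ge k\,\mathcal J(\bar\Pi_k).$$
Under $\bar\Pi_k$, the laws of $X$ and $X'$ differ by at most $1/k$ in total variation. Passing to a weak limit shows that $\min_{\mathfrak S}\mathcal J\le J_*<\infty$.

Let $\Pi$ be an extreme point of the compact convex set of minimizers. From now on, $(X,\xi)\sim\Pi$ and $m$ is the law of $X$. For every Borel set $E$,
$$1_E(X)=1_E(X')\ \text{a.s.}\quad\Longrightarrow\quad m(E)\in\{0,1\}.\tag{9}$$
Otherwise, conditioning on $X\in E$ and on $X\notin E$ would give two distinct members of $\mathfrak S$. Their costs average to $\mathcal J(\Pi)$, so both would be minimizers. This contradicts extremality.

Finally, $\mathcal J(\Pi)=I(X;\xi)+\mathrm{KL}(\mathrm{law}(\xi)\|\mu)$. Hence $I(X;\xi)\le J_*$. Also, the law of $\xi$ is absolutely continuous with respect to $\mu$, so it is diffuse.

#### B.4.3 An entropy identity

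Let $G$ be an independent standard Gaussian vector. For an invertible matrix $A$, put
$$\Lambda(A)=h(X+\gamma^{-1}AG)-h(X+AG).$$
Since $X=\xi+\gamma X'$, we have $h(X+AG|\xi)=h(\gamma X'+AG|\xi)$. Since $X'\sim m$, it follows that
$$I(X+AG;\xi)-I(\gamma X'+AG;\xi)=d\log(1/\gamma)-\Lambda(A).\tag{10}$$
In particular, $J_*\ge d\log(1/\gamma)-\Lambda(A)$ for every $A$. It therefore suffices to find matrices $A_n$ with $\Lambda(A_n)\to0$.

Data processing gives $I(X;X+\gamma^{-1}AG)\le I(X;X+AG)$, that is, $\Lambda(A)\le d\log(1/\gamma)$. By (10), $I(\gamma X'+AG;\xi)\le I(X;\xi)$. Letting $A\to0$ and using lower semicontinuity shows that $I(X';\xi)$ is also finite.

#### B.4.4 Almost invariant translations

Let $m_r$ and $m_r'$ be the conditional laws of $X$ and $\gamma X'$ given $\xi=r$. For almost every $r$ we have $m_r=\delta_r*m_r'$. Finiteness of the two mutual informations also gives $m_r\ll m$ and $m_r'\ll\gamma_\#m$.

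Thus $r\mapsto(r,m_r,m_r')$ is a measurable map into the separable space $\mathbb R^d\times L^1(m)\times L^1(\gamma_\#m)$. Choose such an $r_0$ whose image lies in the support of the image law. For every $n$, the set of $r$ with
$$|r-r_0|+\|m_r-m_{r_0}\|_1+\|m_r'-m_{r_0}'\|_1<n^{-2}$$
has positive probability. By diffuseness, it contains points $r_1,\dots,r_d$ for which the vectors $v_i=r_i-r_0$ are linearly independent. Since $\delta_{v_i}*m_{r_0}=\delta_{r_i}*m_{r_0}'$, we get
$$\|\delta_{v_i}*m_{r_0}-m_{r_0}\|_1\le\|m_{r_0}'-m_{r_i}'\|_1+\|m_{r_i}-m_{r_0}\|_1<n^{-2}.\tag{11}$$

Let $A_n$ be the matrix with columns $nv_1,\dots,nv_d$. It is invertible, and $A_n\to0$. Let $g_{n,a}$ be the law of $aA_nG$. Call a finite positive measure $\sigma$ *flat* if
$$\|\delta_{A_ny}*g_{n,a}*\sigma-g_{n,a}*\sigma\|_1\to0\qquad\text{for all }a>0,\ y\in\mathbb R^d .$$

The measure $m_{r_0}$ is flat. To see this, write $A_ny=\sum_i\lfloor ny_i\rfloor v_i+A_ny'$ with $|y'|\le\sqrt d/n$. By (11), the first shift moves $m_{r_0}$ by $O(1/n)$. The second shift moves $g_{n,a}$ by at most $|y'|/a$.

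#### B.4.5 From a conditional law to the whole law

Flatness is preserved by three operations.

1. *Translations and positive scalar dilations.* This follows from the definition, after rescaling $a$ and $y$.
2. *Mixtures of finite total mass, and $\|\cdot\|_1$-limits.* This follows from dominated convergence and the triangle inequality.
3. *Passage to a finite absolutely continuous measure.* By approximation, it suffices to treat $f\sigma$ with $f\ge0$ bounded and Lipschitz. For any probability measure $\tau$,
$$\|\tau*(f\sigma)-f\cdot(\tau*\sigma)\|_1\le\mathrm{Lip}(f)\,\|\sigma\|_1\int|u|\,\tau(du).$$
Apply this with $\tau=g_{n,a}$ and $\tau=\delta_{A_ny}*g_{n,a}$. Their first absolute moments tend to zero, which gives the claim.

The sets $E$ for which $1_Em$ is flat are therefore closed under countable unions. Choose one with maximal $m(E)$. Since $m_{r_0}\ll m$ is flat, property 3 gives $m(E)>0$.

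For almost every $r$, the measure $1_Em_r\ll1_Em$ is flat. So is its image under $x\mapsto(x-r)/\gamma$. Integrating over $r$ shows that
$$\sigma=\Pi(X\in E,\ X'\in\cdot\,)$$
is flat. We have $\sigma\le m$, so by property 3 the restriction of $m$ to $\{d\sigma/dm>0\}$ is flat. Maximality of $E$ then gives $\sigma(E^c)=0$.

Since $X$ and $X'$ have the same law, it follows that $1_E(X)=1_E(X')$ almost surely. By (9), $m(E)=1$. Hence $m$ is flat.

#### B.4.6 Finalization

Let $G'$ be another independent standard Gaussian, and put $b=(\gamma^{-2}-1)^{1/2}$. Mutual information is at most the average divergence to any reference law, so
$$0\le\Lambda(A_n)=I(G';X+A_nG+bA_nG')\le\mathbb E\,H_n(bG'),$$
where $H_n(y)=\mathrm{KL}(\delta_{A_ny}*g_{n,1}*m\,\|\,g_{n,1}*m)$.

Fix $y$, and let $\ell_n$ be the likelihood ratio in $H_n(y)$. Norms below are taken under $g_{n,1}*m$. Data processing from the two Gaussian laws gives
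$$H_n(y)\le|y|^2/2,\qquad\|\ell_n-1\|_{L^2}^2\le e^{|y|^2}.$$
Flatness gives $\|\ell_n-1\|_{L^1}\to0$. Since $\ell\log\ell-\ell+1\le|\ell-1|^{3/2}$ for $\ell\ge0$, the Cauchy–Schwarz inequality gives
$$H_n(y)\le\|\ell_n-1\|_{L^1}^{1/2}\,\|\ell_n-1\|_{L^2}\to0 .$$
By dominated convergence, $\Lambda(A_n)\to0$. This proves $J_*\ge d\log(1/\gamma)$. The bound for $\nu_\infty$ follows because each $\nu_k$ is a convolution factor of $\nu_\infty$. ∎

### B.5 Proof of Corollary 3.5

Define
$$b_k=\sup_{A\text{ convex}}\nu_k\{y:\mathrm{dist}(y,\partial A)\le D\gamma^k\}.$$
The boundary of a bounded convex set is the image of an enclosing sphere under nearest-point projection, which is 1-Lipschitz. Within $K$, each set above is therefore covered by $O(\gamma^{-(d-1)k})$ balls of radius $\gamma^k$. Theorem 3.4 gives $b_k\le\gamma^{k+o(k)}$.

Let $\sigma=P_1-P_2$ and $\sigma_k=\gamma^k_\#\sigma$. The measure $\sigma_k$ has total mass zero and is supported in $\bar B(0,D\gamma^k)$. So the integrand in
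$$(\nu_k*\sigma_k)(A)=\int\sigma_k(A-y)\,\nu_k(dy)\tag{12}$$
vanishes unless $\mathrm{dist}(y,\partial A)\le D\gamma^k$. Orthants, balls and convex sets are each preserved by translations and dilations. For the corresponding metrics, (12) gives $\|\nu_k*\sigma_k\|\le b_k\|\sigma\|$.

For $\mathrm{MMD}_\beta$ with $\beta<1$, we have
$$\|\sigma\|^2=c_{d,\beta}\int_0^\infty\!\!\int_{\mathbb R^d}\sigma(\bar B(x,r))^2\,dx\ r^{\beta-d-1}\,dr .$$
Indeed, the inner integral equals $-\iint\mathrm{vol}(\bar B(y,r)\setminus\bar B(y',r))\,\sigma(dy)\sigma(dy')$. Integrating this volume against $r^{\beta-d-1}$ gives a finite constant times $|y-y'|^\beta$. Applying the Cauchy–Schwarz inequality in (12) now yields
$$\|\nu_k*\sigma_k\|^2\le b_k\|\sigma_k\|^2=b_k\gamma^{\beta k}\|\sigma\|^2 .$$
This proves (5).

In every case we may take $c'\ge1/2>\kappa/2$, using $c'=\beta/2$ when $\beta\ge1$. Then $\omega_ks_k\lesssim s_0$ for all $k$. Theorem 3.1 gives the minimax rate, and (7) gives the rate of Energy FDE.

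For the converse, suppose that $\mu$ gives mass $p>0$ to a hyperplane. Then $\nu_k$ gives mass at least $p^k$ to a parallel hyperplane. Testing a normal shift against a half-space shows that $\omega_k\ge p^k$. Taking $k=j_N$ in Theorem 3.1 bounds the minimax exponent by $\log(1/p)/\log\lambda$. This is below $1/(2+\alpha)$ when $\gamma$ is small and $C$ is large. ∎

Finally, we justify the last entry of Table 1. Let $\mu$ be a product of atomless laws on compact sets of upper box dimension zero. It is diffuse, but $\mathrm{supp}\,\nu_k-\mathrm{supp}\,\nu_k$ has zero Lebesgue measure. Hence $\nu_k$ is singular to some of its arbitrarily small translates. In total variation this gives $\omega_k=1$ for all $k$, and Theorem 3.1 gives exponent zero.
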